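\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\In}{\mathcal{I}}

\title{Ignorable Endogeneity of Spatial Weights Matrices\\ in Spatial Dynamic Panel Data Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial weights that are correlated with the outcome shocks are usually taken to invalidate the ordinary maximum likelihood (ML) estimator. I study row-normalized weights that respond to current outcomes through unknown rules. The ordinary likelihood is exact when each unit's weights are the gradient of its spatial lag. This \textit{envelope condition} holds whenever units maximize their spatial lag over exogenous, unobserved menus. It is also necessary if a unit's rule is to be ignorable whatever fixed weights the others use. I then consider a stable spatial dynamic panel data (SDPD) model with two-way fixed effects, iid normal errors, weights of bounded range, and self-weights bounded away from one. If $n/T^3\to0$ and $T/n^3\to0$, the usual bias-corrected ML estimator is asymptotically normal and efficient, uniformly over all envelope rules. It needs no instrument and no control function. If unknown time-invariant link costs enter both the outcome and the choice from a fixed finite menu, a revealed preference adjustment gives the same limit, provided also that $n(\ln T)^8/T\to0$.
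\end{abstract}

\section{Introduction}

Economic units have some say in whom they interact with. A firm buys from its most productive suppliers, and a region imitates the neighbors that are doing well. The spatial weights matrix ($W$) that records these interactions is then determined together with the outcomes, and it is correlated with their shocks.

Spatial econometrics treats such correlation as a problem to be detected and removed. Qu and Lee (2015) and Qu, Lee, and Yu (2017) let $W$ depend on variables with their own equation, and add a control function. Kelejian and Piras (2014) and Kuersteiner and Prucha (2020) use instruments. For social networks, Johnsson and Moon (2021) use a control function, Jochmans (2023) builds leave-own-out instruments, and Hsieh, Lee, and Boucher (2020) estimate a parametric model of link formation. Tests of exogeneity are given by Cheng and Lee (2017), by Bera, Do\u{g}an, and Ta\c{s}p\i nar (2018), and, for spatial dynamic panel data (SDPD) models, by Lee (2022).

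The purpose of these tests is to learn whether ordinary inference can be trusted. The application in Lee (2022) suggests a case in which this question is open. There the outcome is real income per worker, and one candidate for generating $W$ is real gross domestic income. The weights are then close to being a function of the outcome itself, which the triangular control function model excludes. I ask when ordinary inference remains valid under such feedback.

The answer does not depend on how strongly $W$ is correlated with the shocks. Let $w(y)$ be the row-normalized weights that a unit uses when the outcome vector is $y$, so that its spatial lag is $m(y)=w(y)'y$. What matters is whether $\nabla m=w$. By the envelope theorem, this holds for every unit that picks the weights giving it the largest spatial lag from some menu. I prove four results.

First, if all rules satisfy this condition and are themselves independent of the shocks, the likelihood that treats the realized $W$ as fixed is the exact likelihood. With iid normal errors the usual bias-corrected score has mean zero for every $n$ and $T$ (Proposition 1). Second, the condition is necessary. If a unit's rule violates it, there are fixed weights for the other units under which the ordinary likelihood fails to be a density at almost every parameter value (Proposition 2).

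Third, consider a stable SDPD model with iid normal errors, weights of bounded range, and self-weights bounded away from one. If $n/T^3\to0$ and $T/n^3\to0$, the bias-corrected maximum likelihood (ML) estimator designed for exogenous weights (Lee and Yu, 2010, 2012) is asymptotically normal and efficient, uniformly over all envelope rules (Proposition 3). The rules may be discontinuous and may differ in every unit and period, so they cannot be estimated. Global identification of the spatial parameters is proved rather than assumed.

Fourth, suppose that each unit chooses from a fixed finite menu and that unknown time-invariant link costs affect both its choice and its outcome. Adjusting the spatial lag by \textit{any} costs that rationalize the observed choices gives the same limit as knowing the true ones, provided also that $n(\ln T)^8/T\to0$ (Proposition 4).

The closest work specifies a known nonlinear spatial lag. Tao and Lee (2014) use an extreme order statistic of the peers' outcomes and consider ML among other methods. Boucher et al.\ (2024) use a CES mean, and Houndetoungan (2025) and Wang et al.\ (2026) use quantiles. Houndetoungan notes that a quantile is an average with endogenous weights, so that instruments built from those weights may be invalid. Here the functional form is unknown and only the realized weights are observed. The Jacobian form of the likelihood in nonlinear and piecewise linear systems is classical (Amemiya, 1977; Gouri\'eroux, Laffont, and Monfort, 1980), as is the envelope argument in production networks (Hulten, 1978; Acemoglu and Azar, 2020). Proposition 1 combines these two ideas and has a short proof. To my knowledge, its consequence for endogenous weights and Propositions 2--4 are new. The word \textit{ignorable} is borrowed from Rubin (1976).

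Section 2 specifies the model, and Section 3 recalls the ordinary ML procedure. Section 4 characterizes ignorable endogeneity. Section 5 gives the large sample theory, Section 6 allows for link costs, and Section 7 concludes. Proofs are collected in the Appendix.

\section{Model specification}

For $t=1,\dots,T$, consider the SDPD model
\begin{equation}\label{model}
Y_t=\lambda_0W_tY_t+\gamma_0Y_{t-1}+\rho_0W_{t-1}Y_{t-1}+X_t\beta_0+c_{n0}+\alpha_{t0}1_n+V_t .
\end{equation}
Here $Y_t$ and $V_t=(v_{1t},\dots,v_{nt})'$ are $n\times1$, $X_t$ is an $n\times k$ matrix of nonstochastic regressors, and $c_{n0}$ and $\alpha_{t0}$ are individual and time effects. The initial values $Y_0$ and $W_0$ are fixed. The researcher observes the outcomes, the regressors and the realized matrices $W_t=(w_{ij,t})$.

A \textit{rule} is a Borel map $w$ from $\R^n$ to the set of nonnegative $n\times1$ vectors whose entries sum to one. The $i$th row of $W_t$ is $w_{it}'$, where
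\begin{equation}\label{rule}
w_{it}=w_{it}(Y_t)
\end{equation}
for an unknown rule $w_{it}(\cdot)$. Thus \eqref{model} and \eqref{rule} determine $Y_t$ and $W_t$ simultaneously. A zero diagonal is allowed but not required.

\begin{definition}
A rule $w$ is an \textit{envelope rule} if its spatial lag $m(y)=w(y)'y$ is Lipschitz and $\nabla m(y)=w(y)$ for almost every $y$.
\end{definition}

Constant rules, which give exogenous weights, are envelope rules. So are the following.

\begin{example}[Optimized weights]
Let $\mathcal K$ be any compact menu of rows, and let $w(y)$ maximize $w'y$ over $w\in\mathcal K$. When $\lambda_0>0$, this choice maximizes the unit's outcome, taking $y$ as given. The menu may reflect capacities, budgets, or the availability of partners. The function $m$ is Lipschitz, and $x\mapsto m(x)-w(y)'x$ is minimized at $x=y$. Hence $\nabla m(y)=w(y)$ wherever $m$ is differentiable. The same holds for minimization.
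\end{example}

\begin{example}[Discrete networks]
A rule with finitely many values is an envelope rule if and only if $m$ is continuous, that is, the spatial lag does not jump when links change. Indeed, a continuous selection from finitely many linear functions is Lipschitz, and its gradient is $w$ almost everywhere on the set where it equals $w'y$. Following the median neighbor is an example.
\end{example}

\begin{example}[Catching up]
Let $(a_{ij})$ be row-normalized geographic weights with zero diagonal. Put $w_{ij}=a_{ij}(1+1\{y_j>y_i\})/2$ for $j\ne i$, and leave the remaining weight on $i$. This is Example 1 with the menu $a_{ij}/2\le w_{ij}\le a_{ij}$, $j\neq i$.
\end{example}

I use the following assumptions.

\begin{assumption}
Every $w_{it}(\cdot)$ is an envelope rule that does not involve the parameters. If the rules are random, they are independent of $(V_1,\dots,V_T)$ and all statements are conditional on them.
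\end{assumption}

\begin{assumption}
The $v_{it}$ are iid $N(0,\sigma_0^2)$.
\end{assumption}

\begin{assumption}
Unit $i$ has a location $l_i\in\R^d$, with $|l_i-l_j|_\infty\ge1$ for $i\ne j$. There are constants $r<\infty$ and $\bar w<1$ such that, for every outcome vector, $w_{ii,t}\le\bar w$ and $w_{ij,t}=0$ whenever $|l_i-l_j|_\infty>r$.
\end{assumption}

Let $L=nT$, $J_n=I_n-1_n1_n'/n$ and $J=J_T\otimes J_n$. Let $Y$, $X$ and $V$ stack $Y_t$, $X_t$ and $V_t$ over $t=1,\dots,T$. Write $\eta=(\lambda,\gamma,\rho)'$, $\vartheta=(\eta',\beta')'$ and $\theta=(\vartheta',\sigma^2)'$.

\begin{assumption}
The entries of $X$, $Y_0$, $c_{n0}$ and $(\alpha_{t0})$ are uniformly bounded. The smallest eigenvalue of $X'JX/L$ is bounded away from zero.
\end{assumption}

\begin{assumption}
The parameter space $\Theta$ is a compact rectangle on which $|\lambda|\le\bar\lambda<1$ and $\sigma^2>0$. The true value $\theta_0$ is interior to it, and
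\[
|\gamma_0|+\frac{|\rho_0+\lambda_0\gamma_0|}{1-|\lambda_0|}<1 .
\]
\end{assumption}

\begin{assumption}
$n,T\to\infty$, with $n/T^3\to0$ and $T/n^3\to0$.
\end{assumption}

Assumption 1 lets the shocks reach the weights through the outcomes. It does not cover menus that are themselves moved by variables correlated with $V_t$, which is the channel in Qu and Lee (2015). Assumption 3 is the lattice and cutoff setting of Lee (2022), with no continuity imposed on the weights. Assumption 4 allows $\beta_0=0$, or no regressors at all. The inequality in Assumption 5 follows from the usual condition $|\lambda_0|+|\gamma_0|+|\rho_0|<1$. It also admits persistent designs that the usual condition excludes, such as $\eta_0=(0.5,0.9,-0.45)'$.

\section{ML estimation}

This section describes what a researcher does who believes that $W_t$ is exogenous. Let $R=(R_1,R_2,R_3,X)$, where $R_1$, $R_2$ and $R_3$ stack $W_tY_t$, $Y_{t-1}$ and $W_{t-1}Y_{t-1}$. With the effects concentrated out, the log-likelihood is, up to a constant,
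\begin{equation}\label{lik}
\ell(\theta)=-\frac L2\ln\sigma^2+\sum_{t=1}^T\ln\det(I_n-\lambda W_t)-\frac{|J(Y-R\vartheta)|^2}{2\sigma^2}.
\end{equation}
Let $\hat\theta$ maximize $\ell$ over $\Theta$, and put $H(\theta)=-\nabla^2\ell(\theta)$.

To write the bias correction, I use the stacked notation of Qu, Lee, and Yu (2017). Let $W_{1L}$ be block diagonal with blocks $W_1,\dots,W_T$. Let $W_{2L}$ and $W_{3L}$ have the blocks $I_n$ and $W_{t-1}$, respectively, in positions $(t,t-1)$, and zeros elsewhere. Define
\[
S_L(\eta)=I_L-\lambda W_{1L}-\gamma W_{2L}-\rho W_{3L},\qquad G_{aL}(\eta)=W_{aL}S_L(\eta)^{-1},\quad a=1,2,3 .
\]
With $P=I_L-J$, the \textit{bias-corrected score} is $s^*(\theta)=\nabla\ell(\theta)+b(\theta)$, where
\[
b(\theta)=\Big(\tr PG_{1L}(\eta),\ \tr PG_{2L}(\eta),\ \tr PG_{3L}(\eta),\ 0_{1\times k},\ \frac{n+T-1}{2\sigma^2}\Big)' .
\]
The bias-corrected estimator is
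\[
\hat\theta^1=\hat\theta+H(\hat\theta)^{-1}b(\hat\theta).
\]
All of these quantities use only the realized weights.

\section{Ignorable Endogeneity of Spatial Weights Matrices}

\begin{proposition}
Let Assumption 1 hold and $|\lambda_0|<1$. For every $n$ and $T$, the system \eqref{model}--\eqref{rule} has a unique solution, and the following results hold.
\begin{enumerate}
\item If the $V_t$ are independent with any density $f$, the density of $Y$ at the observed data is
\[
\prod_{t=1}^T\det(I_n-\lambda_0W_t)\,
f\big((I_n-\lambda_0W_t)Y_t-(\gamma_0I_n+\rho_0W_{t-1})Y_{t-1}-X_t\beta_0-c_{n0}-\alpha_{t0}1_n\big).
\]
\item Under Assumption 2, $E\,s^*(\theta_0)=0$.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendix 2.\medskip

A researcher who knows every rule therefore has the same likelihood function as one who wrongly treats $W_t$ as fixed. In this sense the endogeneity is ignorable. A shock moves the weights, but under an envelope rule that movement has no first-order effect on the spatial lag.

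\begin{remark}
The endogeneity can be strong. In Example 3, take normal errors, $\lambda_0=0$, and equal conditional means across units. If $a_{ij}>0$, the correlation between $w_{ij,t}$ and $v_{it}$ is $-1/\sqrt\pi\approx-0.56$. For a regressor $x$,
\[
E[v_{it}(W_tx)_i]=-\frac{\sigma_0}{4\sqrt\pi}\sum_ja_{ij}(x_j-x_i),
\]
so the usual instrument is correlated with the error. A control function does not help either. If the variable generating $W_t$ is $Y_t$ itself, adding its first-stage residual to \eqref{model} gives a perfect fit at $\lambda=\rho=0$, whatever the true parameters are. Thus a correct rejection of exogeneity is not by itself a reason to abandon \eqref{lik}.
\end{remark}

For the converse, one period is enough. Let $n\ge2$, and let unit 1 use an arbitrary rule $w$ with spatial lag $m$. An \textit{environment} is a choice of constant rules, with zero self-weights, for units $2,\dots,n$. Write $W(y)$ for the resulting matrix and consider
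\[
Y=\lambda W(Y)Y+\mu+V,\qquad V\sim N(0,I_n).
\]
With $\phi$ the $N(0,I_n)$ density, the ordinary likelihood is
\[
p(y;\lambda,\mu)=\det(I_n-\lambda W(y))\,\phi(y-\lambda W(y)y-\mu).
\]

\begin{proposition}
The following are equivalent.
\begin{enumerate}
\item[(a)] The rule $w$ coincides almost everywhere with an envelope rule.
\item[(b)] In every environment, $\int p(y;\lambda,\mu)\,dy=1$ on some nonempty open set of $(\lambda,\mu)\in(-1,1)\times\R^n$.
\end{enumerate}
If they fail, there is an environment in which, for almost every $(\lambda,\mu)$, $p$ is not the density of any solution. If $m$ is Lipschitz, (a) and (b) are also equivalent to the following.
\begin{enumerate}
\item[(c)] In every environment, $\partial\ln p(Y;\lambda,\mu)/\partial\lambda$ has mean zero for all $\mu$ and all $\lambda$ in a neighborhood of zero.
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendix 3.

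\begin{remark}
If unit $i$ has an envelope rule with zero self-weight, then $\partial m/\partial y_i=0$, so neither $m$ nor $\nabla m$ depends on $y_i$. Hence zero-diagonal weights that vary with the unit's own outcome are not ignorable in the sense of Proposition 2. This includes row-normalized inverse distances $1/|y_i-y_j|$ with two or more neighbors. Choosing similar partners and choosing the best partners thus have different consequences for inference.
\end{remark}

\begin{remark}
Part 1 of Proposition 1 holds for any error density, but the Gaussian criterion is not a valid quasi-likelihood in general. As in Amemiya (1977), the error distribution matters. In Example 3 with two units, $\lambda=0$, and iid errors with mean zero, finite variance and a density, the Gaussian score for $\lambda$ is centered for all means only if the errors are normal. See Appendix 7.
\end{remark}

\section{The Bias-Corrected Estimator and Rao's Score Test}

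An exact likelihood does not by itself give a limit theory. The weights may jump under arbitrarily small changes of distant shocks, so the near-epoch dependence argument for Lipschitz weights is not available. The criterion need not be concave, and the outcomes are not normal. The standard conclusions nevertheless hold.

\begin{proposition}
Consider any sequence of locations, rules, regressors, initial values and effects that satisfies Assumptions 1--6 with the same constants and the same $\theta_0$. Then the following results hold.
\begin{enumerate}
\item $\hat\theta\xrightarrow{p}\theta_0$.
\item There are nonrandom matrices $\In_L$, with eigenvalues bounded away from zero and infinity, such that $H(\hat\theta)/L-\In_L\xrightarrow{p}0$. Moreover,
\[
H(\hat\theta)^{1/2}(\hat\theta^1-\theta_0)\xrightarrow{d}N(0,I_{k+4}).
\]
\item There is a submodel indexed by $\theta$, with known rules, that is locally asymptotically normal with information $\In_L$ and normalized score $\Delta_L$, and
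\[
\sqrt L(\hat\theta^1-\theta_0)=\In_L^{-1}\Delta_L+o_p(1).
\]
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See Appendices 4 and 5.\medskip

Since the sequence is arbitrary, the convergence is uniform over envelope rules, and so is the coverage of the usual confidence intervals. Part 3 says that $\hat\theta^1$ is efficient: even with the rules known, no regular estimator has a smaller asymptotic variance.

Identification comes from the geography. Every row of $W(I_n-\lambda W)^{-1}$ sums to $1/(1-\lambda)$, and this sum is almost entirely collected within a large cube. The diagonal entries are smaller by a fixed amount. No rule can close this gap between the response to a regional shock and the response to an individual one.

Now consider a hypothesis $H_0:B\theta_0=h_0$, where $B$ has full row rank. Let $\tilde\theta$ be the restricted maximizer of \eqref{lik}, and write $\tilde H=H(\tilde\theta)$.

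\begin{cor}
Under the conditions of Proposition 3 and $H_0$, the bias-corrected Rao's score statistic satisfies
\[
s^*(\tilde\theta)'\tilde H^{-1}B'\big(B\tilde H^{-1}B'\big)^{-1}B\tilde H^{-1}s^*(\tilde\theta)\xrightarrow{d}\chi^2_{\operatorname{rank}B}.
\]
\end{cor}
\noindent\textbf{Proof.} See Appendix 5.

\section{Unobserved link costs}

A common concern is that unobserved match quality affects both links and outcomes. To allow for it, let unit $i$ bear a cost $\Psi_i(w)$, of either sign, when it uses the row $w$. For $t=0,\dots,T$, it chooses $w_{it}$ to attain
\begin{equation}\label{net}
U_{it}=\max_{w\in\mathcal K_i}\{w'Y_t-\Psi_i(w)\},
\end{equation}
and its outcome depends on this net spatial lag:
\begin{equation}\label{model2}
Y_t=\lambda_0U_t+\gamma_0Y_{t-1}+\rho_0U_{t-1}+X_t\beta_0+c_{n0}+\alpha_{t0}1_n+V_t .
\end{equation}
Equation \eqref{model} now omits the selection term $-\lambda_0\Psi_i(w_{it})-\rho_0\Psi_i(w_{i,t-1})$. However, the gradient of the net lag is still the chosen row. The proofs of Propositions 1 and 3 are written to cover this case when $U_t$ is observed, so it remains to recover $U_t$.

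I use revealed preference, in the manner of Afriat (1967). For each row $w$ that unit $i$ is seen to use, pick a number $\hat\Psi_i(w)$ such that
\begin{equation}\label{rp}
w_{it}'Y_t-\hat\Psi_i(w_{it})\ \ge\ w_{is}'Y_t-\hat\Psi_i(w_{is})\qquad\text{for all }s,t\in\{0,\dots,T\}.
\end{equation}
These linear inequalities are feasible, because the true costs satisfy them. Take any measurable solution and set $\hat U_{it}=w_{it}'Y_t-\hat\Psi_i(w_{it})$. Then compute the estimators of Section 3 with $\hat U_t$ in place of $W_tY_t$, keeping the realized $W_t$ in the determinant and in $b(\theta)$.

\begin{proposition}
Let the data follow \eqref{net}--\eqref{model2}, with unknown nonrandom menus of uniformly bounded cardinality and unknown, nonrandom, uniformly bounded costs. Under Assumptions 2--6, the resulting $\hat\theta$ is consistent. If also $n(\ln T)^8/T\to0$, all conclusions of Proposition 3 and Corollary 1 hold, and $\hat\theta^1$ differs by $o_p(L^{-1/2})$ from the estimator that uses the true costs.
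\end{proposition}
\noindent\textbf{Proof.} See Appendix 6.\medskip

Under Assumption 3, the bound on the size of the menus is automatic for row-normalized adjacency matrices. Every set of links may have its own cost.

\begin{remark}
For gravity weights the adjustment is exact. Let $w_{ij,t}\propto a_{ij}\exp(\kappa_iy_{jt})$ for $t\ge0$, with $\kappa_i>0$ and $(a_{ij})$ as in Example 3, both unknown. These weights solve \eqref{net} with $\Psi_i(w)=\kappa_i^{-1}\sum_jw_j\ln(w_j/a_{ij})$, and $\ln w_{ij,t}=\ln a_{ij}+\kappa_i(y_{jt}-U_{it})$. For $a_{ij}>0$, let
\[
\omega_{ij,t}=\frac{w_{ij,t}-w_{ij,0}}{\ln w_{ij,t}-\ln w_{ij,0}},
\]
with $\omega_{ij,t}=w_{ij,0}$ if the two weights are equal. Since $\sum_j(w_{ij,t}-w_{ij,0})=0$,
\[
U_{it}-U_{i0}=\frac{\sum_j\omega_{ij,t}(y_{jt}-y_{j0})}{\sum_j\omega_{ij,t}} .
\]
This is the index of Sato (1976) and Vartia (1976), and the individual effect absorbs $U_{i0}$. With this index as the spatial lag, Proposition 3 holds for \eqref{model2} under Assumptions 2--6.
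\end{remark}

\section{Conclusion}

When row-normalized weights respond to current outcomes, the envelope condition determines whether a rule can be ignored in every environment. Weights optimized over exogenous menus satisfy it. In the stable Gaussian SDPD model on a lattice, with $n$ and $T$ large, such weights leave the usual estimator, bias correction, standard errors and score tests valid. Fixed link costs on finite menus can be handled by revealed preference when the panel is long enough.

These results do not extend to every kind of endogeneity. They exclude weights based on similarity of outcomes, and menus that are correlated with the shocks. The limit theory uses normality, and I have not studied its accuracy in small samples.

\section*{Reference}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Acemoglu, D., Azar, P. D. (2020). Endogenous production networks. \textit{Econometrica}, 88(1): 33--82.
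\item Afriat, S. N. (1967). The construction of utility functions from expenditure data. \textit{International Economic Review}, 8(1): 67--77.
\item Amemiya, T. (1977). The maximum likelihood and the nonlinear three-stage least squares estimator in the general nonlinear simultaneous equation model. \textit{Econometrica}, 45(4): 955--968.
\item Bera, A. K., Do\u{g}an, O., Ta\c{s}p\i nar, S. (2018). Simple tests for endogeneity of spatial weights matrices. \textit{Regional Science and Urban Economics}, 69: 130--142.
\item Boucher, V., Rendall, M., Ushchev, P., Zenou, Y. (2024). Toward a general theory of peer effects. \textit{Econometrica}, 92(2): 543--565.
\item Cheng, W., Lee, L.-F. (2017). Testing endogeneity of spatial and social networks. \textit{Regional Science and Urban Economics}, 64: 81--97.
\item Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \textit{Theory of Probability and Its Applications}, 13(4): 691--696.
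\item Gouri\'eroux, C., Laffont, J.-J., Monfort, A. (1980). Coherency conditions in simultaneous linear equation models with endogenous switching regimes. \textit{Econometrica}, 48(3): 675--695.
\item Houndetoungan, A. (2025). Quantile peer effect models. arXiv:2506.12920.
\item Hsieh, C.-S., Lee, L.-F., Boucher, V. (2020). Specification and estimation of network formation and network interaction models with the exponential probability distribution. \textit{Quantitative Economics}, 11: 1349--1390.
\item Hulten, C. R. (1978). Growth accounting with intermediate inputs. \textit{Review of Economic Studies}, 45(3): 511--518.
\item Jochmans, K. (2023). Peer effects and endogenous social interactions. \textit{Journal of Econometrics}, 235(2): 1203--1214.
\item Johnsson, I., Moon, H. R. (2021). Estimation of peer effects in endogenous social networks: control function approach. \textit{Review of Economics and Statistics}, 103(2): 328--345.
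\item Kelejian, H. H., Piras, G. (2014). Estimation of spatial models with endogenous weighting matrices, and an application to a demand model for cigarettes. \textit{Regional Science and Urban Economics}, 46: 140--149.
\item Kuersteiner, G. M., Prucha, I. R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. \textit{Econometrica}, 88(5): 2109--2146.
\item Lee, J. (2022). Testing endogeneity of spatial weights matrices in spatial dynamic panel data models. arXiv:2209.05563.
\item Lee, L.-F., Yu, J. (2010). A spatial dynamic panel data model with both time and individual fixed effects. \textit{Econometric Theory}, 26(2): 564--597.
\item Lee, L.-F., Yu, J. (2012). QML estimation of spatial dynamic panel data models with time varying spatial weights matrices. \textit{Spatial Economic Analysis}, 7(1): 31--74.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \textit{Annals of Probability}, 2(4): 620--628.
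\item Nualart, D. (2006). \textit{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, Berlin.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \textit{Lecture Notes in Mathematics}, 1206: 167--241.
\item Qu, X., Lee, L.-F. (2015). Estimating a spatial autoregressive model with an endogenous spatial weight matrix. \textit{Journal of Econometrics}, 184(2): 209--232.
\item Qu, X., Lee, L.-F., Yu, J. (2017). QML estimation of spatial dynamic panel data models with endogenous time varying spatial weights matrices. \textit{Journal of Econometrics}, 197(2): 173--201.
\item Rubin, D. B. (1976). Inference and missing data. \textit{Biometrika}, 63(3): 581--592.
\item Sato, K. (1976). The ideal log-change index number. \textit{Review of Economics and Statistics}, 58(2): 223--228.
\item Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \textit{Geometric and Functional Analysis}, 6(3): 587--600.
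\item Tao, J., Lee, L.-F. (2014). A social interaction model with an extreme order statistic. \textit{Econometrics Journal}, 17(3): 197--240.
\item Vartia, Y. O. (1976). Ideal log-change index numbers. \textit{Scandinavian Journal of Statistics}, 3(3): 121--126.
\item Wang, L., Huang, D., Lan, W., Tsai, C.-L. (2026). Quantile social autoregressive model. arXiv:2610.00933.
\end{list}}

\section*{Appendix}

\subsection*{1. Notation and cited results}

The constants $c,C>0$ depend only on the constants in the assumptions and may change from line to line. The norms $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms, $D$ denotes a Jacobian, and $\sym A=(A+A')/2$.

Outside Appendices 3 and 7, I work with \eqref{model2} and $U_t=M_t(Y_t)$. Here $M_t$ is any Lipschitz map whose Jacobian equals the weights matrix almost everywhere, and $|M_t(0)|_\infty\le C$. This covers envelope rules and, by the argument in Example 1, the net lags of Section 6. A bound that holds almost everywhere for the derivative of a Lipschitz map gives the corresponding bound on its increments, by mollification. In particular, $|M_t(y)-M_t(x)|_\infty\le|y-x|_\infty$.

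For $V\sim N(0,\sigma^2I)$ and a Lipschitz vector field $u$, put
\[
\St(u)=u(V)'V/\sigma^2-\tr Du(V).
\]
I use the following facts, whose constants do not depend on the dimension.
\begin{enumerate}
\item[(F1)] For Lipschitz $f$, $E[Vf(V)]=\sigma^2E\nabla f(V)$. For a polynomial $g$, $E[\St(u)g(V)]=E[u'\nabla g]$. For Lipschitz fields $u$ and $\tilde u$, $E[\St(u)\St(\tilde u)]=E[u'\tilde u]/\sigma^2+E\tr(Du\,D\tilde u)$ (Nualart, 2006, Section 1.3).
\item[(F2)] For $p\ge2$, $E|\St(u)|^p\le C_{p,\sigma}(|Eu|^p+E\|Du\|_F^p)$ (Nualart, 2006, Proposition 1.5.8).
\item[(F3)] For Lipschitz $f$, $\Var f(V)\le\sigma^2E|\nabla f|^2$ and $E|f-Ef|\le C\sigma E|\nabla f|$. These are the Gaussian Poincar\'e inequalities; see Pisier (1986) for the second.
\item[(F4)] If a random vector $\xi$ has Kullback--Leibler divergence $K$ from $N(0,I)$, it can be coupled with $Z\sim N(0,I)$ so that $E|\xi-Z|^2\le2K$ (Talagrand, 1996).
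\item[(F5)] If $g$ and $\tilde g$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(g,\tilde g)|\le C\alpha^{1/2}(Eg^4\,E\tilde g^4)^{1/4}$ (Davydov, 1968).
\item[(F6)] If a martingale difference array satisfies $E\max_tx_t^2\to0$ and $\sum_tx_t^2\xrightarrow{p}1$, then $\sum_tx_t\xrightarrow{d}N(0,1)$ (McLeish, 1974).
\end{enumerate}

\subsection*{2. Proposition 1 proof}

For $|\lambda|<1$, the map $\lambda M_t$ is a contraction in $|\cdot|_\infty$. Hence $y\mapsto y-\lambda M_t(y)$ is a bijection of $\R^n$ that is Lipschitz in both directions. Solving period by period gives a unique solution, and the map $Y\mapsto V$ is a bi-Lipschitz bijection of $\R^L$.

By the envelope condition, the Jacobian of this map is $S_L(\eta_0)$ almost everywhere. Its determinant is $\prod_t\det(I_n-\lambda_0W_t)$, which is positive because $W_t$ has spectral radius one. The change of variables formula for Lipschitz maps gives part 1.

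Bi-Lipschitz maps preserve null sets, so the chain rule applies almost everywhere:
\begin{equation}\label{jac}
\partial Y/\partial V'=S_L(\eta_0)^{-1},\qquad \partial R_a/\partial V'=G_{aL}(\eta_0),\quad a=1,2,3 .
\end{equation}
Let the index $a$ run over all coordinates of $\theta$. For $\beta$, let $R_a$ be the corresponding column of $X$, and for $\sigma^2$ let $R_a=V/(2\sigma_0^2)$. Write $G_a=\partial R_a/\partial V'$.

Now $J(Y-R\vartheta_0)=JV$. By block triangularity, $\tr G_1=\sum_t\tr W_t(I_n-\lambda_0W_t)^{-1}$ and $\tr G_2=\tr G_3=0$. Therefore $\partial\ell(\theta_0)/\partial\theta_a=R_a'JV/\sigma_0^2-\tr G_a$ for every $a$. Since $\tr P=n+T-1$, also $b_a(\theta_0)=\tr PG_a$ for every $a$. Adding the two gives
\begin{equation}\label{score}
s_a^*(\theta_0)=R_a'JV/\sigma_0^2-\tr JG_a=\St(JR_a),
\end{equation}
which has mean zero by (F1). \qed

\subsection*{3. Proposition 2 proof}

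The argument of Appendix 2 shows that (a) implies (b). If $m$ is Lipschitz, then (a) makes $w$ itself an envelope rule, and the same argument gives (c).

\textit{(b) implies (a).} Write $M(y)=W(y)y$ and $\Xi(\lambda,\mu)=\int p(y;\lambda,\mu)\,dy$. Since $|M(y)|_\infty\le|y|_\infty$, the integrand is bounded by $Ce^{-c|y|^2}$ on a complex neighborhood of each real point with $|\lambda|<1$. Thus $\Xi$ is real analytic on $(-1,1)\times\R^n$. It either equals one everywhere or differs from one almost everywhere. This proves the statement on the failure of (b), and it shows that (b) gives $\Xi\equiv1$.

Fix $j\ne1$. Take the environment in which unit $j$ puts all its weight on unit 1, and every unit other than $1$ and $j$ puts all its weight on $j$. Then $M_1=m$, $M_j=y_1$, and $M_a=y_j$ otherwise. Also,
\[
\det(I_n-\lambda W)=1-\lambda w_1-\lambda^2w_j-\lambda^3\textstyle\sum_{a\ne1,j}w_a .
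\]
Let $g=\phi(\cdot-\mu)$, with subscripts denoting partial derivatives. The coefficient of $\lambda$ in $\Xi$ is $-\int(\sum_aM_ag_a+w_1g)$. For $a\ne1$, $M_a$ does not depend on $y_a$, so $\int M_ag_a=0$. Hence
\[
\int(mg_1+w_1g)=0\qquad\text{for all }\mu .
\]
Convolution with $\phi$ is injective on tempered distributions, so $\partial_1m=w_1$ in the weak sense. In particular, a version of $m$ is absolutely continuous on almost every line in direction 1.

The coefficient of $\lambda^2$ also vanishes:
\[
0=\int\Big(\tfrac12m^2g_{11}+mw_1g_1\Big)+\sum_{a\ne1}\int M_a(mg_{1a}+w_1g_a)+\tfrac12\sum_{a,b\ne1}\int M_aM_bg_{ab}-\int w_jg .
\]
The first integrand is $\partial_1(m^2g_1/2)$, so its integral is zero. In the second term, $mg_{1a}+w_1g_a=\partial_1(mg_a)$, and integration by parts leaves $-\int mg_j$. The third term equals $\frac12\sum_{a,b\ne1}(W_{aa}W_{bb}+W_{ab}W_{ba})=0$. Thus $\int(mg_j+w_jg)=0$ for all $\mu$, and $\partial_jm=w_j$ weakly.

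As $j$ was arbitrary, $m$ has the bounded weak gradient $w$. It therefore agrees almost everywhere with a Lipschitz function $\tilde m$ whose gradient is $w$. By continuity, $\min_iy_i\le\tilde m(y)\le\max_iy_i$ for all $y$. On the null set where $m\ne\tilde m$, redefine $w(y)$ as a mixture of a largest and a smallest coordinate that gives the lag $\tilde m(y)$. The result is an envelope rule.

\textit{(c) implies (a).} Let $W^*=DM$. For small $|\lambda|$ the map $y\mapsto y-\lambda M(y)$ is bi-Lipschitz, so $Y$ has the density $\det(I_n-\lambda W^*)\phi(y-\lambda M(y)-\mu)$. By Scheff\'e's lemma it tends to $g$ in $L^1$ as $\lambda\to0$. By (F1), the mean of the score is
\[
E\tr W^*(I_n-\lambda W^*)^{-1}-E\tr W(I_n-\lambda W)^{-1}.
\]
In the environment above, $\tr W(I_n-\lambda W)^{-1}=w_1+\lambda(w_1^2+2w_j)+O(\lambda^2)$. The same expansion holds for $W^*$, with $\nabla m$ in place of $w$.

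At $\lambda=0$, (c) gives $\int(\partial_1m-w_1)g=0$ for all $\mu$, so $\partial_1m=w_1$ almost everywhere. The mean of the score is then $2\lambda E[(\partial_jm-w_j)(Y)]+O(\lambda^2)$. Dividing by $\lambda$ and letting $\lambda\to0$ gives $\int(\partial_jm-w_j)g=0$ for all $\mu$. Hence $\nabla m=w$ almost everywhere. \qed

\subsection*{4. Lemmas for Proposition 3}

Call a nonnegative row-normalized matrix $W$ \textit{admissible} if it satisfies Assumption 3. Write $G(\lambda)=W(I_n-\lambda W)^{-1}$, and $G_{nt}(\lambda)$ when $W=W_t$. Fix $q\in(0,1)$ larger than the left side of the inequality in Assumption 5.

Put $A_t=Y_t-\lambda_0U_t$, which is a one-to-one function of $Y_t$. Then
\begin{equation}\label{rec}
A_t=\gamma_0A_{t-1}+(\rho_0+\lambda_0\gamma_0)U_{t-1}+X_t\beta_0+c_{n0}+\alpha_{t0}1_n+V_t .
\end{equation}
For $t\ge2$, $U_{t-1}$ is a function of $A_{t-1}$ with Lipschitz constant $1/(1-|\lambda_0|)$ in $|\cdot|_\infty$. So the right side of \eqref{rec} is a $q$-contraction of $A_{t-1}$ in that norm.

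\begin{lemma}
Let $\mathrm{dist}((i,t),(j,s))=|l_i-l_j|_\infty+|t-s|$. Uniformly over admissible matrices, $|\lambda|\le\bar\lambda$, and $\eta$ near $\eta_0$, the entries of $G(\lambda)$, $S_L(\eta)^{-1}$ and $G_{aL}(\eta)$ are bounded by $Ce^{-c\,\mathrm{dist}}$, and their operator norms are bounded by $C$. Every entry $z$ of $Y$ or $R$ satisfies $Ee^{|z|}\le C$.
\end{lemma}

\noindent\textbf{Proof.} The norm $\|F\|_\epsilon=\max_x\sum_{x'}|F_{xx'}|e^{\epsilon\,\mathrm{dist}(x,x')}$ is submultiplicative, and $\|W\|_\epsilon\le e^{\epsilon r}$. For small $\epsilon$, this gives $\|G(\lambda)\|_\epsilon\le e^{\epsilon r}/(1-|\lambda|e^{\epsilon r})$.

Next, $S_L(\eta)=(I_L-N)(I_L-\lambda W_{1L})$, where $N$ has the blocks $\gamma I_n+(\rho+\lambda\gamma)G_{n,t-1}(\lambda)$ in positions $(t,t-1)$. By Assumption 5, $\|N\|_\epsilon\le q$ for small $\epsilon$ and $\eta$ near $\eta_0$. The entry bounds follow. Because locations are one unit apart, $\sum_{x'}e^{-c\,\mathrm{dist}(x,x')}\le C$. So row and column sums are bounded, and hence so are operator norms.

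When $V=0$, the contraction in \eqref{rec} and Assumption 4 give $|z|\le C$. By \eqref{jac}, in general $|z|\le C+C\sum_{j,s}e^{-c\,\mathrm{dist}}|v_{js}|$. Jensen's inequality completes the proof. \qed

\begin{lemma}
The total variation distance between the law of $(Y_s,Y_{s+j})$ and the product of its marginals is at most $Cnq^j$. If $g_t$ is a measurable function of $(Y_{t-1},Y_t)$ with $Eg_t^4\le C$, then $\Var(T^{-1}\sum_tg_t)\le C(1+\ln n)/T\to0$.
\end{lemma}

\noindent\textbf{Proof.} Start \eqref{rec} at time $s$ from two values $x$ and $\tilde x$, and use the same shocks up to time $s+j-1$. The two conditional laws of $A_{s+j}$ are normal with variance $\sigma_0^2I_n$. Their means differ by at most $q^j|x-\tilde x|_\infty$ in each coordinate, so their total variation distance is at most $C\sqrt n\,q^j|x-\tilde x|_\infty$. Now average over the shocks and over independent copies $x,\tilde x$ of $A_s$. Since $E|x-\tilde x|_\infty\le C\sqrt n$ by Lemma 1, the first claim follows.

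The process $Y_t$ is Markov, so the same bound holds for its strong mixing coefficients. The second claim follows from (F5) and $\sum_j\min\{1,(Cnq^j)^{1/2}\}\le C(1+\ln n)$. \qed

\begin{lemma}
Let $c_*=(1-\bar w)(1-\bar\lambda)/4$. The following hold for all admissible $W$ and $|\lambda|\le\bar\lambda$.
\begin{enumerate}
\item[(i)] $n^{-1}\tr G(\lambda)\le(1-\lambda)^{-1}-c_*$.
\item[(ii)] For each $\epsilon>0$ there are $c_\epsilon>0$, not depending on $n$, and an orthogonal projector $\Pi$, not depending on $W$ or $\lambda$, such that $\tr\Pi\ge c_\epsilon n$ and
\[
\Big|\frac{\tr\Pi G(\lambda)}{\tr\Pi}-\frac1{1-\lambda}\Big|\le\epsilon .
\]
\item[(iii)] If $W$ is random, then $\|\sym(x_1EG(\lambda)+x_2I_n)\|_F^2\ge cn(x_1^2+x_2^2)$ for all real $x_1,x_2$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (i) Let $\tau$ be the first return time to $i$ of the Markov chain with transition matrix $W$, and put $\psi=E[\lambda^{\tau-1}1\{\tau<\infty\}]$. The renewal equation gives $G_{ii}=\psi/(1-\lambda\psi)$, so
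\[
\frac1{1-\lambda}-G_{ii}=\frac{1-\psi}{(1-\lambda)(1-\lambda\psi)} .
\]
The denominator lies in $(0,4]$. Since $\Pr(\tau=1)=w_{ii}$, the numerator is at least $(1-w_{ii})(1-|\lambda|)$.

(ii) Partition $\R^d$ by a grid of cubes of side $r_2$. Call a unit a border unit if it lies within $r_1$ of the boundary of its cube. Averaging over shifts of the grid shows that some shift has at most $2dr_1n/r_2$ border units. Keep the nonempty cubes in which the share of border units is at most $4dr_1/r_2$. They contain at least $n/2$ units, and each contains at most $(r_2+1)^d$.

Let $\Pi=\sum_\Lambda1_\Lambda1_\Lambda'/|\Lambda|$, where $\Lambda$ runs over the sets of units in the retained cubes. Then $\tr\Pi\ge n/(2(r_2+1)^d)$. The rows of $G(\lambda)$ sum to $1/(1-\lambda)$, so by Lemma 1,
\[
\Big|\frac1{|\Lambda|}\sum_{i,j\in\Lambda}G_{ij}-\frac1{1-\lambda}\Big|\le Ce^{-cr_1}+C\frac{r_1}{r_2}.
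\]
Take $r_1$ large and then $r_2$ large.

(iii) For any orthogonal projector $\Pi\neq0$, $\|\sym F\|_F^2\ge(\tr\Pi F)^2/\tr\Pi$. Apply this with $I_n$, and with the projector in (ii) for $\epsilon=c_*/2$. The left side of (iii) is then at least $cn\max_{j=1,2}(x_1g_j+x_2)^2$, where $g_1,g_2$ are bounded and $g_2-g_1\ge c_*/2$. \qed
\medskip

The next lemma gives global identification. Fix a period, write $F_\lambda(y)=y-\lambda M_t(y)$, and let $Q(\lambda,\sigma,\mu)$ be the law of $F_\lambda^{-1}(\mu+\sigma Z)$ for $Z\sim N(0,I_n)$.

\begin{lemma}
Let $n\delta$ be the Kullback--Leibler divergence of $Q(\lambda_0,\sigma_0,\mu_0)$ from $Q(\lambda,\sigma,\mu)$, with $(\lambda,\sigma^2)$ in the range allowed by $\Theta$. Then $|\lambda-\lambda_0|+|\sigma-\sigma_0|\to0$ as $\delta\to0$, uniformly in $n$, $\mu$, $\mu_0$, the locations and the rules.
\end{lemma}

\noindent\textbf{Proof.} Define the bijection $\Phi(z)=[F_\lambda(F_{\lambda_0}^{-1}(\mu_0+\sigma_0z))-\mu]/\sigma$. Almost everywhere, with $W$ evaluated at the corresponding outcome,
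\[
D\Phi=\frac{\sigma_0}{\sigma}\big[I_n+(\lambda_0-\lambda)G(\lambda_0)\big],\qquad
D(\Phi^{-1})=\frac{\sigma}{\sigma_0}\big[I_n+(\lambda-\lambda_0)G(\lambda)\big].
\]
By Lemma 1, both $\Phi$ and $\Phi^{-1}$ are $C$-Lipschitz in the Euclidean norm. Divergence is invariant under bijections, so $n\delta$ is the divergence of $\Phi(Z)$ from $N(0,I_n)$:
\begin{equation}\label{kl}
n\delta=\tfrac12E|\Phi(Z)|^2-\tfrac n2-E\ln\det D\Phi(Z).
\end{equation}
By (F4), there is a coupling with $\tilde Z\sim N(0,I_n)$ such that $E|\Phi(Z)-\tilde Z|^2\le2n\delta$. Consequently $E|Z-\Phi^{-1}(\tilde Z)|^2\le Cn\delta$.

Put $x=\sigma_0(1-\lambda)/[\sigma(1-\lambda_0)]$. Take $\Pi$ from Lemma 3(ii), with rank $p\ge c_\epsilon n$. By (F1) and the Cauchy--Schwarz inequality,
\[
p(x-C\epsilon)\le E\tr(\Pi D\Phi)=E[Z'\Pi\Phi(Z)]\le\sqrt p\,\big(\sqrt p+\sqrt{2n\delta}\big).
\]
So $x\le1+C\epsilon+C\sqrt{\delta/c_\epsilon}$. The same argument with $\Phi^{-1}$ and $\tilde Z$ gives the same bound for $1/x$. As $\epsilon$ is arbitrary, $x\to1$ uniformly as $\delta\to0$.

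The coupling also gives $n^{-1}E|\Phi(Z)|^2\to1$, so $n^{-1}E\ln\det D\Phi\to0$ by \eqref{kl}. On the other hand,
\[
\frac1n\ln\det D\Phi-\ln x=\int_\lambda^{\lambda_0}\Big(\frac{\tr G(s)}n-\frac1{1-s}\Big)ds .
\]
By Lemma 3(i), the right side has a nonrandom sign and absolute value at least $c_*|\lambda-\lambda_0|$. Hence $\lambda\to\lambda_0$, and then $x\to1$ gives $\sigma\to\sigma_0$. \qed

\subsection*{5. Proposition 3 \& Corollary 1 proof}

\textit{Step 1: a submodel.} With $R_a$ and $G_a$ as in Appendix 2, put $u_a=R_a-P\,ER_a$. Let $u$ be the matrix whose columns are the $u_a$ that correspond to $\vartheta$, and define
\[
\ell^\circ(\theta)=-\frac L2\ln\sigma^2+\sum_t\ln\det(I_n-\lambda W_t)-\frac{|V-u(\vartheta-\vartheta_0)|^2}{2\sigma^2}.
\]
The range of $P$ consists of the vectors of two-way effects. By Proposition 1, $\ell^\circ$ is, up to a constant, the exact log-likelihood of the submodel in which the stacked effects equal their true value minus $P(ER)(\vartheta-\vartheta_0)$.

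Since $Pu_a=P(R_a-ER_a)$ and $P$ has rank $n+T-1$, (F3), (F1) and Lemma 1 give
\[
E|Pu_a|^2\le\sigma_0^2E\|PG_a\|_F^2\le C(n+T),\qquad E\,\St(Pu_a)^2\le C(n+T).
\]
Now $\ell-\ell^\circ=|P(V-u(\vartheta-\vartheta_0))|^2/(2\sigma^2)$. This difference and its first three derivatives are therefore $o_p(L)$, uniformly on $\Theta$. Also $\partial\ell^\circ(\theta_0)/\partial\theta_a=\St(u_a)$ and $JR_a=u_a-Pu_a$. With $\Delta_L=L^{-1/2}\nabla\ell^\circ(\theta_0)$, equation \eqref{score} yields
\begin{equation}\label{approx}
L^{-1/2}s^*(\theta_0)=\Delta_L+o_p(1).
\end{equation}

Define $\In_L=-E\nabla^2\ell^\circ(\theta_0)/L$, which is bounded by Lemma 1. Direct differentiation, block triangularity of the $G_a$, and (F1) give
\[
L(\In_L)_{ab}=E[u_a'u_b]/\sigma_0^2+E\tr(G_aG_b)=E[\St(u_a)\St(u_b)].
\]

The period $t$ term of $\ell^\circ$ is a function of $(Y_{t-1},Y_t)$. After division by $n$, it and its derivatives have bounded fourth moments. The first three derivatives of $\ell^\circ/L$ are also dominated on $\Theta$ by a variable with bounded mean. Lemma 2 and a finite covering of $\Theta$ then give
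\begin{equation}\label{lln}
\sup_\Theta|\ell-E\ell^\circ|=o_p(L),\qquad H(\theta_0)/L-\In_L=o_p(1),\qquad \sup_\Theta|\nabla^3\ell|=O_p(L).
\end{equation}

\textit{Step 2: $\In_L$ is uniformly nonsingular.} For $h=(h_\lambda,h_\gamma,h_\rho,h_\beta',h_\sigma)'$, let $u_{ht}$ be the period $t$ block of $u_h=\sum_ah_au_a$. It depends only on $V_1,\dots,V_t$, and its Jacobian with respect to $V_t$ is
\[
D_t=h_\lambda G_{nt}(\lambda_0)+\frac{h_\sigma}{2\sigma_0^2}I_n .
\]
Thus $\St(u_h)=\sum_t\xi_t$, where $\xi_t=u_{ht}'V_t/\sigma_0^2-\tr D_t$. By (F1) conditionally on the past, the $\xi_t$ are martingale differences, and $Lh'\In_Lh=\sum_tE\xi_t^2$.

For a nonrandom symmetric matrix $F$, (F1) gives $E[\xi_tV_t'FV_t]=2\sigma_0^2\tr(F\,ED_t)$, while $\Var(V_t'FV_t)=2\sigma_0^4\|F\|_F^2$. Taking $F=\sym ED_t$ shows that $E\xi_t^2\ge2\|\sym ED_t\|_F^2$. By Lemma 3(iii),
\[
h'\In_Lh\ge c(h_\lambda^2+h_\sigma^2).
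\]
If $h_\lambda=h_\sigma=0$, then $Lh'\In_Lh=E|u_h|^2/\sigma_0^2$. For $t\ge2$, linear projection of $u_{ht}$ on $V_{t-1}$ and (F1) give
\[
E|u_{ht}|^2\ge\sigma_0^2\big\|h_\gamma I_n+(h_\rho+\lambda_0h_\gamma)EG_{n,t-1}(\lambda_0)\big\|_F^2\ge cn(h_\gamma^2+h_\rho^2).
\]
If only $h_\beta$ is nonzero, then $u_h=JXh_\beta$, and Assumption 4 gives $h'\In_Lh\ge c|h_\beta|^2$. Apply these three bounds in turn, using the triangle inequality for the bounded seminorm $(h'\In_Lh)^{1/2}$. This gives $h'\In_Lh\ge c|h|^2$ for all $h$.

\textit{Step 3: consistency.} Let $K(\theta)=E[\ell^\circ(\theta_0)-\ell^\circ(\theta)]/L$. In the submodel, the law of $Y_t$ given the past has the form $Q(\lambda,\sigma,\mu)$. So $K(\theta)$ is an average of the quantities $\delta$ in Lemma 4. For each $\epsilon>0$, it is therefore bounded away from zero on the set $|\lambda-\lambda_0|+|\sigma-\sigma_0|>\epsilon$.

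Write $\zeta=(\gamma,\rho,\beta')'$. When $\lambda=\lambda_0$ and $\sigma=\sigma_0$, one has exactly $K(\theta)=\frac12(\theta-\theta_0)'\In_L(\theta-\theta_0)\ge c|\zeta-\zeta_0|^2$. Since $K$ is uniformly Lipschitz, $K(\theta)\ge c|\zeta-\zeta_0|^2-C\epsilon$ whenever $|\lambda-\lambda_0|+|\sigma-\sigma_0|\le\epsilon$. Taking $\epsilon$ small shows that $K$ is bounded away from zero outside any neighborhood of $\theta_0$. With \eqref{lln}, this proves part 1. The same argument shows that $\tilde\theta$ is consistent under $H_0$.

\textit{Step 4: normality of the score.} Let $|h|=1$. By (F2) conditionally on the past, and Lemma 1, $E\xi_t^8\le Cn^4$. Each $\xi_t$ is a function of $(Y_{t-1},Y_t)$. Lemma 2 with $g_t=\xi_t^2/n$ gives $L^{-1}\sum_t\xi_t^2-h'\In_Lh\xrightarrow{p}0$. Moreover, $E\max_t\xi_t^4/L^2\le C/T$. These bounds are uniform in $h$. By (F6), Step 2 and the Cram\'er--Wold device,
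\[
\In_L^{-1/2}\Delta_L\xrightarrow{d}N(0,I_{k+4}).
\]
A Taylor expansion gives $\ell^\circ(\theta_0+h/\sqrt L)-\ell^\circ(\theta_0)=h'\Delta_L-\frac12h'\In_Lh+o_p(1)$ for bounded $h$. This is local asymptotic normality of the submodel.

\textit{Step 5: the bias correction.} Put $\epsilon_L=1/n+1/T$, so that $L^{-1/2}\le\epsilon_L$. By Lemma 1 and $\partial G_{aL}/\partial\eta_b=G_{aL}G_{bL}$, the vector $b(\theta)$ and its derivative are $O(L\epsilon_L)$ near $\theta_0$. Hence $\nabla\ell(\theta_0)=O_p(L\epsilon_L)$. The first-order conditions, \eqref{lln} and Step 2 give $\bar\theta-\theta_0=O_p(\epsilon_L)$ for $\bar\theta=\hat\theta$, and also for $\bar\theta=\tilde\theta$ under $H_0$.

Expanding once more, $s^*(\bar\theta)=s^*(\theta_0)-H(\bar\theta)(\bar\theta-\theta_0)+O_p(L\epsilon_L^2)$. By Assumption 6, $\sqrt L\,\epsilon_L^2\to0$. Together with \eqref{approx}, this gives
\[
\sqrt L\big[\bar\theta+H(\bar\theta)^{-1}s^*(\bar\theta)-\theta_0\big]=\In_L^{-1}\Delta_L+o_p(1).
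\]
For $\bar\theta=\hat\theta$, $s^*(\hat\theta)=b(\hat\theta)$ with probability tending to one, which proves parts 2 and 3. For $\bar\theta=\tilde\theta$, multiply by $B$ and use $B\tilde\theta=B\theta_0$ to obtain Corollary 1. \qed

\subsection*{6. Proposition 4 proof}

I show that, with probability tending to one, there are numbers $\bar e_i$ such that
\begin{equation}\label{err}
\sum_{t=0}^T|U_{it}-\hat U_{it}-\bar e_i|\le C\ln^3L,\qquad \max_t|U_{it}-\hat U_{it}-\bar e_i|\le C\ln L,
\end{equation}
for all $i$ and all solutions of \eqref{rp}. By Lemma 1, I may work on the event that all entries of $Y$ and $R$ are at most $2\ln L$ in absolute value.

\textit{Step 1: a Poincar\'e inequality.} Let $\mathcal N$ be the set of units within distance $r$ of $i$, which has bounded size. I first bound the density of $Y_{\mathcal N,t}$ from below. Condition on all shocks except $V_{\mathcal N,t}$. Given $y_{\mathcal N}$, the period $t$ equations of the other units determine their outcomes as a function of $y_{\mathcal N}$ that is nonexpansive in $|\cdot|_\infty$. So the shock $v(y_{\mathcal N})$ that produces $y_{\mathcal N}$ is the identity minus a $|\lambda_0|$-contraction, up to a constant.

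Its Jacobian determinant is thus at least $(1-|\lambda_0|)^{|\mathcal N|}$, and $|v(y_{\mathcal N})-V_{\mathcal N,t}|_\infty\le2|y_{\mathcal N}-Y_{\mathcal N,t}|_\infty$. By Lemma 1, with probability at least one half $v(\cdot)$ is bounded by $C$ on the unit cube. Hence, for every $t\ge1$, the density of $Y_{\mathcal N,t}$ is at least $c$ on that cube.

Let $f$ be a Lipschitz function of $y_{\mathcal N}$, and let $\bar f$ be its mean over the cube. The density bound gives $|\bar f-Ef(Y_t)|\le CE|f(Y_t)-Ef(Y_t)|$. By (F3), \eqref{jac} and Lemma 1,
\begin{equation}\label{poin}
E|f(Y_t)-\bar f|\le C\,E|\nabla f(Y_t)|,\qquad t=1,\dots,T.
\end{equation}

For disjoint nonempty sets $\mathcal A,\mathcal B\subset\mathcal K_i$, define the advantage of $\mathcal A$ over $\mathcal B$ by
\[
g(y)=\max_{w\in\mathcal A}\{w'y-\Psi_i(w)\}-\max_{w\in\mathcal B}\{w'y-\Psi_i(w)\}.
\]
Let $\nu$ be the average over $t=1,\dots,T$ of the laws of $g(Y_t)$. Apply \eqref{poin} to $f=\min\{\max\{g,0\},x\}$, whose gradient is bounded by $2\cdot1\{0<g<x\}$ almost everywhere. Averaging over $t$ gives
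\begin{equation}\label{cheeger}
x\min\{\nu(-\infty,0],\ \nu[x,\infty)\}\le C\,\nu(0,x)\qquad\text{for all }x>0 .
\end{equation}

\textit{Step 2: near ties are observed.} Split the periods into $m_L=\lceil C\ln L\rceil$ arithmetic progressions with step $m_L$. By Lemma 2 and the Markov property, for large $C$ the joint law along each progression is within $L^{-3}$ of the product of its marginals.

Put $a_L=3m_L\ln L$. For a nonrandom interval $I$, let $N(I)$ count the periods $t\ge1$ with $g(Y_t)\in I$. A sum of independent indicators with mean $\mu$ exceeds $2\mu+3\ln L$ with probability at most $L^{-3}$, and it vanishes with probability at most $e^{-\mu}$. So, outside an event of probability $Cm_LL^{-3}$,
\begin{equation}\label{count}
N(I)\le2T\nu(I)+a_L,\qquad\text{and}\qquad N(I)\ge1\ \text{ if }\ T\nu(I)\ge a_L .
\end{equation}
Let $x_*=\sup\{x>0:T\nu(0,x)\le a_L\}\in(0,\infty]$. There are $O(n)$ triples $(i,\mathcal A,\mathcal B)$. With probability tending to one, \eqref{count} holds for all of them and for the intervals $(-\infty,0]$, $(0,\infty)$ and, when $x_*<\infty$, $(0,x_*]$.

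\textit{Step 3: proof of \eqref{err}.} On the rows used by unit $i$, put $e=\hat\Psi_i-\Psi_i$, so that $U_{it}-\hat U_{it}=e(w_{it})$. Take two consecutive values of $e$, with gap $\delta>0$. Let $\mathcal A$ and $\mathcal B$ be the observed rows above and below the gap. Let $N_{\mathcal A}$ and $N_{\mathcal B}$ be the numbers of periods $t\ge0$ in which they are used.

If $w_{it}\in\mathcal A$, then \eqref{rp} gives $g(Y_t)\ge\delta$. If $w_{it}\in\mathcal B$, then optimality gives $g(Y_t)\le0$. Thus $\delta\le C\ln L$, and no value $g(Y_t)$ lies in $(0,\delta)$.

If $x_*=\infty$, then \eqref{count} gives $N_{\mathcal A}\le Ca_L$. If $x_*<\infty$, then $T\nu(0,x_*)\le a_L\le T\nu(0,x_*]$. Some $g(Y_t)$ therefore lies in $(0,x_*]$, which forces $\delta\le x_*$. In this case \eqref{cheeger} and \eqref{count} give $\min\{N_{\mathcal A},N_{\mathcal B}\}\le Ca_L(1+1/x_*)$. In both cases,
\[
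\delta\min\{N_{\mathcal A},N_{\mathcal B}\}\le Ca_L(1+\delta)\le C\ln^3L .
\]
Let $\bar e_i$ be a median of $e(w_{i0}),\dots,e(w_{iT})$. Then $\sum_t|e(w_{it})-\bar e_i|$ is the sum of $\delta\min\{N_{\mathcal A},N_{\mathcal B}\}$ over all gaps, and $\max_t|e(w_{it})-\bar e_i|$ is at most the sum of the gaps. The number of gaps is bounded, so \eqref{err} follows.

\textit{Step 4: conclusion.} The matrix $J$ removes the constants $\bar e_i$, and $|Jx|_\infty\le4|x|_\infty$. By \eqref{err}, replacing $U_t$ with $\hat U_t$ changes $\ell$ and its first three derivatives by $O_p(n\ln^4L)$, uniformly on $\Theta$. It does not change $b(\theta)$.

Under Assumption 6 this error is $o_p(L)$, so \eqref{lln} and consistency are preserved. If $n(\ln T)^8/T\to0$, it is $o_p(\sqrt L)$, so \eqref{approx} is preserved as well. Step 5 of Appendix 5 then gives the same expansion for the feasible estimator as for the one that uses the true costs. \qed

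\subsection*{7. Remark 3 proof}

With two units, the lags in Example 3 are $m_1=y_2+\frac12(y_1-y_2)^+$ and $m_2=y_1+\frac12(y_2-y_1)^+$. Let the means be $(s,0)$ and the error variance be $\sigma^2$, and put $x=v_1-v_2$. If unit 1 follows this rule and unit 2 keeps its constant weights, the Gaussian score at $\lambda=0$ has mean
\[
\tfrac12\big\{E[v_1(x+s)^+]/\sigma^2-\Pr(x+s>0)\big\}.
\]
Remark 3 is to be read for this configuration, in which only unit 1 adjusts its weights.

Suppose that the mean vanishes for all $s$. A smooth compactly supported function satisfies $h(x)=\int h''(-s)(x+s)^+ds$, so $E[v_1h(x)]=\sigma^2Eh'(x)$. By truncation this extends to $h(x)=e^{\mathrm izx}$. The characteristic function $\varphi$ of the errors then satisfies
\[
\big(\varphi'(z)+\sigma^2z\varphi(z)\big)\varphi(-z)=0 .
\]
So $\varphi(z)=e^{-\sigma^2z^2/2}$ on the largest interval around zero on which $\varphi\ne0$. By continuity, this interval is the whole line. \qed

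\end{document}
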